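# Evaluation Complexity of Semidefinite and Symmetric Cone Complementarity Problems with the Uniform Jordan P-Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many evaluations of $F$ are needed to solve the symmetric cone complementarity problem to residual $\epsilon$, when $F$ has the uniform Jordan P-property and $F$ and its derivatives up to order $q-1$ are Lipschitz continuous. The cone, the order $q$ and a sufficiently large bound on the constants of the problem are fixed. For real symmetric $r\times r$ matrices with $r\ge3$, the answer is $\Theta(\epsilon^{-(\lfloor r^2/4\rfloor-1)/q})$.

To each symmetric cone we attach an explicit integer $d$, which is at least 2 unless the cone is a product of an orthant and at most one second-order cone. When $d\ge2$, every method needs $\Omega(\epsilon^{-(d-1)/q})$ evaluations, even if it uses derivatives and randomization. A deterministic derivative-free method attains this order, provided that no factor is a complex or quaternionic matrix cone of even rank at least 4. Each such factor adds 1 or 3 to $d$ in our upper bound. This gap disappears on the subclass where $p\circ F$ is strongly monotone for a given weight $p$. Finally, when $d\ge 2$, each deterministic method fails to converge R-linearly, in the number of evaluations, on some smooth instance.

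**Key words:** Symmetric cone complementarity problem, uniform Jordan P-property, derivative-free methods, evaluation complexity, linear convergence.

## 1 Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra of dimension $n$ with cone of squares $\mathcal K$. For a mapping $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta$ satisfying

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad\langle\zeta,F(\zeta)\rangle=0.\tag{1}$$

The nonlinear, second-order cone and semidefinite complementarity problems are special cases. We call $\zeta$ an *$\epsilon$-solution* if the natural residual $R_1(\zeta):=\zeta-(\zeta-F(\zeta))_+$ has norm at most $\epsilon$. The implicit Lagrangian is bounded above and below by multiples of $\|R_1\|^2$ [13, Lemma 3.1], so our results also apply to that merit function. We consider mappings with the *uniform Jordan P-property*: for some $\rho>0$,

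$$\lambda_{\max}\big[(\zeta-\zeta')\circ(F(\zeta)-F(\zeta'))\big]\ge\rho\|\zeta-\zeta'\|^2\qquad\forall\,\zeta,\zeta'\in\mathbb V.\tag{2}$$

Properties of this type were introduced in [7, 16] to carry the theory of P-functions over to symmetric cones. They give existence of solutions, but it has been known since [6] that a P-property need not give uniqueness on a nonpolyhedral cone. Convergence theory has therefore relied on other assumptions, such as the uniform Cartesian P-property [9] or the condition of Chua and Yi [4].

Pan and Chen [13] extended the derivative-free method of Mangasarian and Solodov [12] to the SCCP and proved an R-linear rate for strongly monotone $F$. Under (2), with $F$ and $\nabla F$ Lipschitz continuous, they showed that the iterates are bounded and that the merit values converge. They did not show that the limit is zero. This leaves the question of what rate any method can achieve under (2). As far as we know, no bounds on this rate have been published.

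We show that the rate is governed by an integer $d=d(\mathcal K)$, the sum of the following numbers over the simple factors of $\mathcal K$.

| Simple factor of rank $r$ | Contribution to $d$ |
|---|---|
| half-line | $0$ |
| second-order cone of dimension $\ge3$ | $1$ |
| real symmetric matrices | $\lfloor r^2/4\rfloor$ |
| complex Hermitian matrices | $(r^2-1)/2$ for odd $r$; $\ r^2/2-1$ for even $r$ |
| quaternionic Hermitian matrices | $r^2-1$ for odd $r$; $\ r^2-3$ for even $r$ |
| octonionic Hermitian matrices, $r=3$ | $16$ |

We call a factor *critical* if it is complex or quaternionic of even rank at least 4. Suppose that $d\ge2$, which holds in particular when some factor has rank at least 3. Let $F$ and its derivatives up to order $q-1$ be Lipschitz continuous, with a fixed and sufficiently large bound on all constants. If there is no critical factor, the optimal number of evaluations needed for an $\epsilon$-solution is

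$$\Theta\big(\epsilon^{-(d-1)/q}\big).$$

The setting of [13] corresponds to $q=2$. The lower bound holds on every cone with $d\ge2$. It already holds for mappings such that $p\circ F$ is strongly monotone, for a suitable fixed $p\in\operatorname{int}\mathcal K$, and on this subclass it is attained whether or not critical factors are present. We also show that no deterministic method converges R-linearly on all smooth instances. Thus the linear rate of [13] cannot be extended to (2) by a better algorithm, even for $3\times3$ matrices.

Both bounds come from the tangent spaces of the complementarity set. We construct a weight $p$ for which $\langle p,x\circ y\rangle$ is positive definite on a $d$-dimensional tangent subspace, and use it to embed $d$-dimensional fixed point problems in the SCCP. Conversely, a bound on the dimension of such subspaces confines all approximate solutions to thin sets, which can be cut cheaply.

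Several tools are borrowed. Query bounds for fixed points are due to Hirsch, Papadimitriou and Vavasis [8], Chen and Deng [2], and Chen and Teng [3]. Degree computation and bisection by degree are classical [1, 2, 15]. We use Robinson's normal map [14] and Kurdyka's decomposition theorem [10, 11]. Passing from a worst-case bound to a single slow instance is a familiar idea in information-based complexity [17].

Throughout, $z_+=\Pi(z)$ is the metric projection onto $\mathcal K$, $e$ is the unit element, and $|\cdot|$ is the Euclidean norm on $\mathbb R^d$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the class of mappings considered. We count evaluations of $F$ only, and do not bound the arithmetic work.

## 2 Preliminaries

We use the following facts from [5]. The inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, and $\|x\circ y\|\le\|x\|\|y\|$. Multiplication by $p\in\operatorname{int}\mathcal K$ is a positive definite operator. With $\mathcal K_1:=\{p\in\mathcal K:\operatorname{tr}p=1\}$, we have $\lambda_{\max}(x)=\max_{p\in\mathcal K_1}\langle p,x\rangle$. An idempotent $c$ gives the Peirce decomposition $\mathbb V=\mathbb V(c,1)\oplus\mathbb V(c,\frac12)\oplus\mathbb V(c,0)$, and $\mathbb V(c,1)\circ\mathbb V(c,0)=0$.

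A simple algebra of rank $r\ge2$ consists of the Hermitian $r\times r$ matrices with entries in $\mathbb F=\mathbb R\oplus\operatorname{Im}\mathbb F$. For $r\ge3$, $\mathbb F$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or, if $r=3$, $\mathbb O$. For $r=2$ it is any Euclidean space. In every case the inner product is the entrywise one, and $p\circ x=\frac12(px+xp)$ when $p$ has real entries. Put $a:=\dim\mathbb F$. If $c$ has rank $k$, then $\dim\mathbb V(c,\frac12)=ak(r-k)$.

The contribution of such a factor to $d$ is $a\lfloor r^2/4\rfloor$ for odd $r$, and $ar^2/4-(a-1)$ for even $r$. We let $\bar d$ be $d$ plus the sum of $a-1$ over the critical factors.

**Definition 2.1** *Let $q\ge1$ be an integer and $\kappa\ge1$.*

(a) *$\mathcal F_q(\kappa)$ consists of all $F$ such that $\|F(0)\|\le\kappa$, $F$ and its derivatives up to order $q-1$ are $\kappa$-Lipschitz, and (2) holds with $\rho=1/\kappa$.*

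(b) *For $p\in\mathcal K_1$, $\mathcal F_q(\kappa,p)$ is the subclass in which (2) holds with $\langle p,\cdot\rangle$ in place of $\lambda_{\max}$. That is, $p\circ F$ is strongly monotone with modulus $1/\kappa$.*

A method knows the class to which $F$ belongs, and evaluates $F$ at adaptively chosen points.

To close this section, we state two known results.

**Theorem 2.1** [10, 11] *There is a constant $\gamma_n$, depending only on $n$, with the following property. Every bounded semialgebraic subset of $\mathbb R^n$ is a finite union of sets in each of which any two points $z,z'$ are joined by a piecewise smooth curve of length at most $\gamma_n\|z-z'\|$.*

A *Brouwer function of size $N$* is a map $f:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $\nu+f(\nu)$ always lies in the grid, and $\|f(\nu)-f(\nu')\|_\infty\le1$ whenever $\|\nu-\nu'\|_\infty\le1$. Every such function has a zero.

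**Theorem 2.2** [3, Theorem 2.2] *For fixed $d\ge2$, any randomized algorithm that finds a zero of every Brouwer function of size $N$ makes $\Omega(N^{d-1})$ expected queries on some such function.*

## 3 Properties of the normal map

In this section and the next we treat the two classes together. We put

$$(\ell,\hat d):=(\lambda_{\max},\bar d)\ \text{ for }\mathcal F_q(\kappa),\qquad(\ell,\hat d):=(\langle p,\cdot\rangle,d)\ \text{ for }\mathcal F_q(\kappa,p).$$

In both cases $\ell$ is 1-Lipschitz and is nonpositive on $-\mathcal K$.

For $z\in\mathbb V$, write $x=z_+$ and $y=z_+-z$. Then $x,y\in\mathcal K$ and $x\circ y=0$. The normal map is

$$G(z):=F(x)-y.$$

Since $R_1(x)=z_+-(z-G(z))_+$, we have $\|R_1(z_+)\|\le\|G(z)\|$.

**Lemma 3.1** *If $\ell(\xi\circ\upsilon)\le0$, then for all $\zeta,\zeta'\in\mathbb V$,*

$$\|\zeta-\zeta'\|\le\kappa(\kappa+2)\big(\|\zeta-\zeta'-\xi\|+\|F(\zeta)-F(\zeta')-\upsilon\|\big).$$

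**Proof.** Let $u=\zeta-\zeta'$ and $w=F(\zeta)-F(\zeta')$, and let $\theta$ be the sum in parentheses. We may assume $\theta\le\|u\|$, so that $\|\xi\|\le2\|u\|$. Then

$$\kappa^{-1}\|u\|^2\le\ell(u\circ w)\le\|(u-\xi)\circ w+\xi\circ(w-\upsilon)\|\le(\kappa+2)\theta\|u\|.\qquad\square$$

We identify $\mathbb V$ with $\mathbb R^n$ through an orthonormal basis.

**Proposition 3.1** *There is a cube $\mathcal B=[-b,b]^n$, with $b\ge1$ a power of two independent of $F$, such that $\|G\|>1$ outside $\operatorname{int}\mathcal B$ and $\deg(G,\mathcal B,0)=1$.*

**Proof.** Apply Lemma 3.1 with $(\zeta,\zeta')=(x,0)$ and $(\xi,\upsilon)=(x,y)$. This gives $\|x\|\le C(1+\|G(z)\|)$. Since $y=F(x)-G(z)$, the same kind of bound holds for $\|z\|$.

Next suppose that $G(z)+\mu z=0$ with $\mu\ge0$. Then $F(x)=(1+\mu)y-\mu x$, so $x\circ F(x)\in-\mathcal K$ and $\|y\|\le\|F(x)\|$. Lemma 3.1 with $(\xi,\upsilon)=(x,F(x))$ gives $\|x\|\le C$, and hence $\|z\|\le C$. For large $b$, the linear homotopy from $G$ to the identity therefore has no zero on $\partial\mathcal B$. □

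The projection $\Pi(z)=\frac12(z+\sqrt{z^2})$ is semialgebraic, and it is smooth at every invertible $z$. At such a point the complementarity set has the $n$-dimensional tangent space

$$E_z:=\{(\Pi'(z)h,\ \Pi'(z)h-h):h\in\mathbb V\}=\{(\xi,\upsilon):\xi\circ y+x\circ\upsilon=0\}.\tag{3}$$

The inclusion $\subseteq$ follows by differentiating $x\circ y=0$. The last space has dimension $n$ because $x+y\in\operatorname{int}\mathcal K$, so equality holds.

In a simple algebra, let $z=\operatorname{diag}(\Lambda,-M)$ with $\Lambda,M$ real and positive definite. By (3), $E_z$ consists of the pairs

$$\xi=\begin{pmatrix}A&W\\W^*&0\end{pmatrix},\qquad\upsilon=\begin{pmatrix}0&-W'\\-W'^*&B\end{pmatrix},\qquad W':=\Lambda^{-1}WM,\tag{4}$$

where $A,B$ are Hermitian and $W$ is arbitrary. Let $p=\begin{pmatrix}P_1&U\\U^*&P_2\end{pmatrix}$, and suppose that $p$ is real or that $\mathbb F\in\{\mathbb C,\mathbb H\}$. Then

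$$\langle p,\xi\circ\upsilon\rangle=\langle p\xi,\upsilon\rangle=\langle B,U^*W\rangle-\langle A,UW'^*\rangle-\langle P_1W+WP_2,W'\rangle.\tag{5}$$

The next lemma and Proposition 3.3 identify the number $d$ from the two sides.

**Lemma 3.2** *For every invertible $z$, the space $E_z$ has a subspace of codimension at most $\hat d$ on which $\ell(\xi\circ\upsilon)\le0$.*

**Proof.** We work in each simple factor and take the direct sum. Let $c$ be the idempotent supporting $z_+$, and let $k$ be its rank. By (3), $E_z$ contains $\mathbb V(c,1)\times\mathbb V(c,0)$, on which $\xi\circ\upsilon=0$. This subspace has codimension $ak(r-k)$. That is small enough except in two cases.

*Case 1: $r=2$ and $k=1$.* Write $x=\lambda c$ and $y=\mu(e-c)$. The elements of $E_z$ are $(\alpha c+\lambda w,\ \beta(e-c)-\mu w)$ with $\alpha,\beta\in\mathbb R$ and $w\in\mathbb V(c,\frac12)$. For these,

$$\xi\circ\upsilon=\tfrac12(\beta\lambda-\alpha\mu)w-\lambda\mu w^2.$$

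This lies in $-\mathcal K$ on the hyperplane $\beta\lambda=\alpha\mu$.

*Case 2: $\ell=\langle p,\cdot\rangle$, the factor is critical, and $k=r/2$.* After a unitary conjugation we may use (4) and (5). Take a singular value decomposition $\Lambda^{1/2}UM^{1/2}=V_1\Sigma V_2^*$. Let $A,B$ be arbitrary, and let

$$W=\Lambda^{1/2}V_1(sI)V_2^*M^{-1/2},\qquad s\in\operatorname{Im}\mathbb F.$$

Then $U^*W$ and $UW'^*$ are skew-Hermitian, and $W'W^*=W^*W'=|s|^2I$. Hence (5) equals $-|s|^2(\operatorname{tr}P_1+\operatorname{tr}P_2)\le0$. This subspace has codimension $ak^2-(a-1)$. □

The following error bound replaces uniqueness of the solution.

**Proposition 3.2** *There are finitely many closed sets $Z_j$ covering $\mathcal B$ and linear maps $L_j:\mathbb V\to\mathbb R^{\hat d}$, all independent of $F$, such that*

$$\|z-z'\|\le C\big(\|L_j(z-z')\|+\|G(z)-G(z')\|\big)\qquad\forall\,z,z'\in Z_j.\tag{6}$$

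**Proof.** Let $\theta>0$. The derivative $\Pi'$ is semialgebraic and has norm at most one. So the invertible elements of $\mathcal B$ split into finitely many semialgebraic sets on each of which $\Pi'$ varies by at most $\theta$. Split these further by Theorem 2.1, and let the $Z_j$ be the closures of the pieces. They cover $\mathcal B$ because invertible elements are dense.

Let $D$ be the value of $\Pi'$ at one point of the $j$th piece. Integrating along the curves of Theorem 2.1 and passing to the closure gives

$$\|z_+-z'_+-Dh\|\le\gamma_n\theta\|h\|,\qquad h:=z-z',\quad z,z'\in Z_j.$$

By Lemma 3.2, there is a subspace of $\mathbb V$ of codimension at most $\hat d$ whose elements $h'$ satisfy $\ell(Dh'\circ(Dh'-h'))\le0$. Let $h'$ be the orthogonal projection of $h$ onto it. Choose the linear map $L_j$ so that $\|L_jh\|=\|h-h'\|$.

Note that

$$F(z_+)-F(z'_+)=(z_+-z'_+)-h+G(z)-G(z').$$

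Apply Lemma 3.1 with $(\zeta,\zeta')=(z_+,z'_+)$ and $(\xi,\upsilon)=(Dh',Dh'-h')$, and then solve the last identity for $h$. We obtain

$$\|h\|\le C_\kappa\big(\gamma_n\theta\|h\|+\|L_jh\|+\|G(z)-G(z')\|\big),$$

where $C_\kappa$ depends only on $\kappa$. The choice $\theta=1/(2C_\kappa\gamma_n)$ gives (6). □

**Proposition 3.3** *There are an invertible $z_0$ and a weight $p\in\mathcal K_1\cap\operatorname{int}\mathcal K$ such that $Q(\xi,\upsilon):=\langle p,\xi\circ\upsilon\rangle$ is positive definite on a $d$-dimensional subspace of $E_{z_0}$.*

**Proof.** It suffices to treat a simple factor and to normalize $p$ at the end. In rank one, take $z_0=p=e$. Otherwise put $k=\lfloor r/2\rfloor$ and $l=r-k$.

Let $H$ be the companion matrix of $\prod_{j=1}^l(t-j-2)$ minus the identity. Then $H_{jj}=-1$ for $j<l$, and the eigenvalues of $H$ are $2,\dots,l+1$. Hence $H=\Gamma(I+P_2)\Gamma^{-1}$ with $P_2=\operatorname{diag}(1,\dots,l)$ and $\Gamma$ real. Let $\Sigma$ be a diagonal $k\times l$ matrix with distinct positive entries $\sigma_1,\dots,\sigma_k$. Set

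$$\Lambda=P_1=I,\qquad M=(\Gamma^T\Gamma)^{-1},\qquad U=\Sigma\Gamma.$$

This defines $z_0$ and $p$, and $p$ is positive definite when $\Sigma$ is small. Writing $W=\widetilde W\Gamma$, formula (5) becomes

$$Q=\langle B,\Gamma^T\Sigma^T\widetilde W\Gamma\rangle-\langle A,\Sigma\widetilde W^*\rangle-\langle\widetilde WH,\widetilde W\rangle=:\langle(A,B),\mathcal L\widetilde W\rangle-\langle\widetilde WH,\widetilde W\rangle,$$

where the linear map $\mathcal L$ takes values in pairs of Hermitian matrices.

We have $\mathcal L\widetilde W=0$ exactly when $\Sigma^T\widetilde W$ and $\Sigma\widetilde W^*$ are skew-Hermitian. In terms of the entries $w_{ij}$ of $\widetilde W$, this says that $w_{ij}=0$ for $j>k$, and

$$\sigma_iw_{ij}+\sigma_j\bar w_{ji}=0=\sigma_jw_{ij}+\sigma_i\bar w_{ji}\qquad(i,j\le k).$$

Since the $\sigma_i$ are distinct, $\ker\mathcal L$ consists of the diagonal matrices with imaginary entries.

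Let $\mathcal W$ be the space of all $\widetilde W$ if $r$ is odd, and the space of those with $\operatorname{Im}w_{kk}=0$ if $r$ is even. Its dimension is the contribution of the factor to $d$. On $\mathcal W\cap\ker\mathcal L$ we have

$$-\langle\widetilde WH,\widetilde W\rangle=-\sum_jH_{jj}|w_{jj}|^2=\|\widetilde W\|^2.$$

Now put $(A,B)=\mu\mathcal L\widetilde W$. Then $Q=\mu\|\mathcal L\widetilde W\|^2-\langle\widetilde WH,\widetilde W\rangle$. By compactness of the unit sphere, this is positive definite on $\mathcal W$ for large $\mu$. □

## 4 A derivative-free algorithm

In this section we assume $\hat d\ge2$. The algorithm bisects $\mathcal B$ and keeps a box of nonzero degree. It selects each cut so that the cut meets few approximate solutions.

Fix a smooth $\chi\ge0$, supported in $(-1,1)^n$, whose integer translates sum to one. For $t>0$ and $\nu\in\mathbb Z^n$, let $I_{t,\nu}$ be the tensor product polynomial interpolating $F$ on $t(\nu+\{0,\dots,q-1\}^n)$. Define

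$$F_t(\zeta):=\sum_\nu\chi(\zeta/t-\nu)I_{t,\nu}(\zeta),\qquad G_t(z):=F_t(z_+)+z-z_+.$$

Interpolation reproduces the Taylor polynomials of degree $q-1$, so $\|G_t-G\|\le C_0t^q$ for a constant $C_0$. A *$t$-cell* is a cube of the lattice $t\mathbb Z^n$. Since $\Pi$ is nonexpansive, $O(1)$ evaluations of $F$ determine $G_t$ on a $t$-cell.

Given $\epsilon\in(0,1)$, let $\delta\le1$ be the largest power of two with $C_0\delta^q\le\epsilon$. The *levels* are the numbers $2b,b,b/2,\dots,\delta$. For each level $t$, put

$$\mathcal S_t:=\{z\in\mathcal B:\ \|G_s(z)\|\le2C_0s^q\text{ for all levels }s>t\}.$$

These sets shrink as $t$ decreases, and $\|G\|\le Ct$ on $\mathcal S_t$. Every zero of $G_\delta$ in $\mathcal B$ lies in $\mathcal S_\delta$.

To *explore* a set $\mathcal H\subseteq\mathcal B$ *to level $t$* means to determine $G_s$ on all $s$-cells meeting $\mathcal H\cap\mathcal S_s$, for $s=2b,\dots,t$ in turn. Each stage reveals the set needed at the next. Evaluations are stored and reused.

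**Lemma 4.1** *Suppose that the boundary of a box $\mathcal D\subseteq\mathcal B$ has been explored to level $\delta$ and contains no zero of $G_\delta$. Then the stored values determine $\deg(G_\delta,\mathcal D,0)$.*

**Proof.** For $z\in\partial\mathcal D$, let $t$ be the smallest level with $z\in\mathcal S_t$. Both $t$ and $G_t(z)$ are known. If $t>\delta$, then

$$\|G_t(z)\|>2C_0t^q\ge\|G_t(z)-G_\delta(z)\|.$$

Thus $\langle G_\delta(z),G_t(z)\rangle>0$, and this is also true if $t=\delta$. The same inequality, with the same vector $G_t(z)$, holds for every mapping in the class that agrees with the stored values. Any two of the resulting maps $G_\delta$ are therefore linearly homotopic without zeros on $\partial\mathcal D$. □

**Lemma 4.2** *There is a constant $m_0$ with the following property. Let $\mathcal D\subseteq\mathcal B$ be a box with longest side $s\ge2^{m_0}\delta$. With*

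$$O\big((s/\delta)^{\hat d-1}+\log(2/\delta)\big)$$

*evaluations, one can find a cross-section of $\mathcal D$ perpendicular to that side and within its middle third, and explore it to level $\delta$.*

**Proof.** Partition $\mathbb R^{\hat d}$ into half-open dyadic cubes of side $t$. Let $\Phi_t(\mathcal H)$ be the total volume of the cubes meeting $L_j(\mathcal H\cap Z_j\cap\mathcal S_t)$, summed over $j$. It is known once $\mathcal H$ has been explored to level $t$.

By (6), two points of $Z_j\cap\mathcal S_t$ with images in the same cube are less than $C_1t$ apart, for a constant $C_1$. This and the definition give three properties.

(i) $\Phi_t(\mathcal H)$ is nondecreasing in $t$ and in $\mathcal H$, and is at most $C(\operatorname{diam}\mathcal H+t)^{\hat d}$.

(ii) At most $Ct^{-\hat d}\Phi_t(\mathcal H)$ of the $t$-cells meet $\mathcal H\cap\mathcal S_t$.

(iii) $\Phi_t$ is additive on sets at distance at least $C_1t$.

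Let $2^m\delta\le s<2^{m+1}\delta$, and put $i_*=m-m_0$ and $t_i=2^{\lfloor2(m-i)/3\rfloor}\delta$. Let $\mathcal H_0$ be the middle third of $\mathcal D$ along its longest side. For $0\le i<i_*$, do the following. Explore the slab $\mathcal H_i$ to level $t_i$, and delete its central slab of width $C_1t_i$. Of the two remaining slabs, let $\mathcal H_{i+1}$ be one with the smaller value of $\Phi_{t_i}$.

The widths $w_i$ of the slabs satisfy $w_0=s/3$ and

$$2^{i+1}w_{i+1}=2^iw_i-C_12^it_i\ge2^iw_i-C_1s\,2^{-(m-i)/3}.$$

They remain positive if $m_0$ is large enough. By (i) and (iii),

$$\Phi_{t_i}(\mathcal H_i)\le C2^{-i}s^{\hat d}.\tag{7}$$

Finally, explore $\mathcal H_{i_*}$ to level $\delta$ and take any cross-section in it.

By (i) and (ii), exploring $\mathcal H_0$ to level $t_0$ costs $O(2^{m\hat d/3}+\log(2/\delta))$ evaluations, and $\hat d/3\le\hat d-1$. Each later step $i$ involves at most one new level. By (ii) and (7), it costs at most

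$$C2^{-i}(s/t_i)^{\hat d}\le C2^{m(\hat d-1)}2^{(m-i)(1-2\hat d/3)}\le C2^{m(\hat d-1)}2^{-(m-i)/3}.$$

These costs sum to $O(2^{m(\hat d-1)})$. The final exploration involves at most $m_0+1$ new levels, each of cost $O(2^{-i_*}(s/\delta)^{\hat d})=O(2^{m(\hat d-1)})$. □

**Algorithm 4.1**

**(Step 0)** Explore $\partial\mathcal B$ to level $\delta$, and set $\mathcal D:=\mathcal B$.

**(Step 1)** If all sides of $\mathcal D$ are shorter than $2^{m_0}\delta$, determine $G_\delta$ on $\mathcal D$, choose a zero $z\in\mathcal D$, and return $z_+$.

**(Step 2)** Find and explore a cross-section $\mathcal H$ as in Lemma 4.2. If $G_\delta$ has a zero $z\in\mathcal H\cap\mathcal S_\delta$, return $z_+$.

**(Step 3)** The section $\mathcal H$ divides $\mathcal D$ into two boxes. Replace $\mathcal D$ by one on which $G_\delta$ has nonzero degree, and go to Step 1.

**Theorem 4.1** *Let $q\ge1$ and $\kappa\ge1$. Algorithm 4.1 returns an $\epsilon$-solution after*

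(a) *$O(\epsilon^{-(\bar d-1)/q})$ evaluations on $\mathcal F_q(\kappa)$, if $\bar d\ge2$;*

(b) *$O(\epsilon^{-(d-1)/q})$ evaluations on $\mathcal F_q(\kappa,p)$, for any $p\in\mathcal K_1$, if $d\ge2$.*

**Proof.** Since $\|G_\delta-G\|\le\epsilon<1$, Proposition 3.1 shows that $G_\delta$ has no zero on $\partial\mathcal B$ and has degree one on $\mathcal B$. By Lemma 4.1 and additivity of the degree, Step 3 can be carried out. It preserves the following invariant: $\partial\mathcal D$ is explored and free of zeros of $G_\delta$, and the degree on $\mathcal D$ is nonzero. In particular, the zero required in Step 1 exists. Any returned point satisfies $\|R_1(z_+)\|\le\|G(z)\|\le\epsilon$.

Step 0 costs $O(1)$, because $\mathcal S_t$ misses $\partial\mathcal B$ once $Ct<1$. Step 1 also costs $O(1)$. Within any $n$ consecutive cuts, the longest side shrinks to at most $2/3$ of its length. Summing the bounds of Lemma 4.2 therefore gives

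$$O\big(\delta^{-(\hat d-1)}+\log^2(2/\delta)\big)=O\big(\epsilon^{-(\hat d-1)/q}\big).\qquad\square$$

## 5 Lower bounds

We now assume $d\ge2$, and fix $z_0$, $p$ and $Q$ as in Proposition 3.3. We first embed equations in $\mathbb R^d$ into the SCCP without creating any additional solutions.

For $\tau\in(0,1)$, call a smooth map $\phi:\mathbb R^d\to\mathbb R^d$ *admissible* if it is $(1+\tau)$-Lipschitz and $|\phi(u)-u|\le\tau$ for all $u$.

**Proposition 5.1** *There are $\tau\in(0,1)$ and linear maps $\mathcal A:\mathbb V\to\mathbb R^d$ and $\mathcal A^+:\mathbb R^d\to\mathbb V$, with $\mathcal A\mathcal A^+=I$, such that each admissible $\phi$ gives a smooth mapping $F_\phi$ and a diffeomorphism $X_\phi$ of $\mathbb V$ with the following properties.*

(a) *If the derivatives of $\phi$ of orders $1,\dots,q$ are bounded, then $F_\phi\in\mathcal F_q(\kappa,p)$, where $\kappa$ depends only on $\mathcal K$, $q$ and these bounds.*

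(b) *The residual of $F_\phi$ is $R_1(X_\phi(v))=v+\mathcal A^+(\phi(\mathcal Av)-\mathcal Av)$. In particular, $\mathcal AR_1(X_\phi(v))=\phi(\mathcal Av)$.*

(c) *$X_\phi$ and its inverse are Lipschitz, uniformly in $\phi$. Both $X_\phi(v)$ and $F_\phi(X_\phi(v))$ are fixed Lipschitz functions of the pair $(v,\phi(\mathcal Av))$.*

**Proof.** The form $Q$ on $\mathbb V\times\mathbb V$ is positive definite on the diagonal and negative definite on the antidiagonal. So it has signature $(n,n)$. Let $Q[\cdot,\cdot]$ be its symmetric bilinear form, and let $\perp$ refer to this form. Put $E=E_{z_0}$, and let $T\subseteq E$ be the subspace from Proposition 3.3.

The space $T^\perp$ has dimension $2n-d$. It contains $E^\perp$, which has dimension $n$, and also a negative definite subspace of dimension $n$. These two intersect in dimension at least $d$. Hence there is a linear map $S=(S_1,S_2):\mathbb R^d\to E^\perp$ with $Q(Su)=-|u|^2$.

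Put $D=\Pi'(z_0)$, and define $\mathcal A$ and $\mathcal A^+$ by

$$Q[(v,v),Su]=-\mathcal Av\cdot u,\qquad\mathcal A^+u=S_1u-D(S_1-S_2)u.$$

By (3), $Su-(\mathcal A^+u,\mathcal A^+u)\in E$. Pairing this vector with $Su'$ gives $\mathcal A\mathcal A^+=I$. We also have

$$Q\big((v,v)+Su\big)=\langle p,v^2\rangle+|\mathcal Av|^2-|\mathcal Av+u|^2.\tag{8}$$

Let $x_0=(z_0)_+$ and $y_0=x_0-z_0$, and set

$$\varrho(u):=\Pi\big(z_0+(S_1-S_2)u\big)-x_0-D(S_1-S_2)u.$$

For small $\tau$, this remainder is smooth and $C\tau$-Lipschitz on the ball $|u|\le\tau$. With $\omega=\omega(v):=\phi(\mathcal Av)-\mathcal Av$, define

$$X_\phi(v):=x_0+v+S_1\omega+\varrho(\omega),\qquad Y_\phi(v):=y_0+v+S_2\omega+\varrho(\omega).$$

Both maps are uniformly Lipschitz. Let $\Delta$ denote the difference of values at two points. Then

$$(\Delta X_\phi,\Delta Y_\phi)=(\Delta v,\Delta v)+S\Delta\omega+O(\tau\|\Delta v\|),\qquad|\mathcal A\Delta v+\Delta\omega|\le(1+\tau)|\mathcal A\Delta v|.$$

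For a sufficiently small fixed $\tau$, (8) yields

$$\langle p,\Delta X_\phi\circ\Delta Y_\phi\rangle\ge(\lambda_{\min}(p)-C\tau)\|\Delta v\|^2\ge\tfrac12\lambda_{\min}(p)\|\Delta v\|^2.\tag{9}$$

Since $\|\Delta Y_\phi\|\le C\|\Delta v\|$, it follows that $\|\Delta v\|\le C\|\Delta X_\phi\|$. The map $X_\phi-\mathrm{id}$ is bounded, so $X_\phi$ is onto by Brouwer's theorem. Thus $X_\phi$ is a bi-Lipschitz diffeomorphism.

Set $F_\phi:=Y_\phi X_\phi^{-1}$, the composite map. Part (c) is now clear. Part (a) follows from (9), the chain rule and the boundedness of $Y_\phi-X_\phi$. Finally, $X_\phi-Y_\phi=z_0+(S_1-S_2)\omega$, and the definition of $\varrho$ gives

$$X_\phi-(X_\phi-Y_\phi)_+=v+\mathcal A^+\omega.$$

This is (b). □

Next we turn a Brouwer function $f$ of size $N$ into a smooth map. For $\nu\in\mathbb Z^d$, let $\bar\nu$ be the nearest point of $\{1,\dots,N\}^d$. With $\chi$ as in Section 4, now in dimension $d$, put

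$$\hat f(\nu):=-f(\bar\nu)+\operatorname{sgn}(\nu-\bar\nu),\qquad v_f(t):=\sum_\nu\chi(t-\nu)\hat f(\nu),$$

where the sign is taken coordinatewise.

Choose $\sigma\in(0,\frac12)$ and a smooth nondecreasing function $\lambda$ such that $\lambda=0$ on $[0,\sigma]$, $\lambda=1$ on $[\frac12,\infty)$, and $s\lambda'(s)\le\tau/4$. This is possible for small $\sigma$. The map $h(u):=\lambda(|u|)u$ is then $(1+\tau/4)$-Lipschitz. Let $\beta:\mathbb R^d\to[0,1]$ be smooth, equal to one for $|u|\le\frac12$ and to zero for $|u|\ge1$. For $\eta>0$, define

$$g_f(u):=h(u)+2\sqrt d\,\eta\,\beta(u)\,v_f(t(u)),\qquad t(u):=6dNu/\sigma.$$

**Lemma 5.1** *There is $\eta_0\in(0,\frac12)$ such that the following hold whenever $\eta\le\eta_0/N$.*

(a) *$g_f$ is $(1+\tau/2)$-Lipschitz, equals the identity for $|u|\ge1$, and satisfies $|g_f(u)-u|\le1$. Its derivatives of order $j\ge1$ are bounded by $C_j(1+\eta N^j)$.*

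(b) *If $|g_f(u)|\le\eta$, then $\|t(u)-\nu\|_\infty<1$ for some zero $\nu$ of $f$, and $g_f=2\sqrt d\,\eta\,v_f(t(\cdot))$ near $u$.*

**Proof.** The derivatives of $v_f$ of each order are bounded independently of $f$ and $N$. This gives (a).

For (b), note that $f_j(\bar\nu)\ge0$ if $\nu_j\le1$, and $f_j(\bar\nu)\le0$ if $\nu_j\ge N$. Together with the definition of a Brouwer function, this shows that $\hat f_j(\nu)$ and $\hat f_j(\nu')$ never have opposite signs when $\|\nu-\nu'\|_\infty\le1$. So no cancellation occurs in the sum defining $v_f$. The integer vector $\hat f(\nu)$ vanishes only at zeros of $f$. Therefore $\|v_f(t)\|_1\ge1$ unless $\|t-\nu\|_\infty<1$ for such a zero $\nu$.

Moreover, $t_j\,v_{f,j}(t)\ge|t_j|$ if $t_j\notin(0,N+1)$, and $|v_{f,j}|\le2$ everywhere. Hence

$$t\cdot v_f(t)\ge\|t\|_1-3d(N+1)\ge0\qquad\text{for }|t|\ge6dN.$$

Since $h(u)=0$ for $|u|\le\sigma$, the two summands of $g_f$ have a nonnegative inner product everywhere.

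Thus $|g_f(u)|\le\eta$ implies that both summands have norm at most $\eta$. The first gives $|u|<\frac12$, and the second then gives $\|v_f(t(u))\|_1\le\frac12$. So $t(u)$ is next to a zero of $f$. This forces $|u|<\sigma$, and (b) follows. □

**Lemma 5.2** *Fix an admissible $\bar\phi$ and $s>0$. Let $\eta\le\eta_0/N$, and suppose that $\phi_f:=s\,g_f(\bar\phi/s)$ is admissible for every Brouwer function $f$ of size $N$. Given $\zeta$, one can determine $F_{\phi_f}$ near $\zeta$ by reading at most $C$ values of $f$, where $C$ is independent of $N,\eta,f,\zeta$. If none of these values is zero, then $v=X_{\phi_f}^{-1}(\zeta)$ satisfies*

$$|\phi_f(\mathcal Av)|>s\eta\qquad\text{and}\qquad\|R_1(\zeta)\|>s\eta/\|\mathcal A\|.$$

**Proof.** The function $f\equiv0$ is a Brouwer function. Let $v^0$ be the point $v$ that it produces; this point is known in advance. Any two maps $\phi_f$ differ uniformly by $O(\eta)$, so Proposition 5.1(c) gives $\|v-v^0\|\le C\eta$.

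On the ball of radius $2C\eta$ about $v^0$, the argument $t(\bar\phi(\mathcal A\,\cdot)/s)$ varies by $O(N\eta)=O(1)$. Hence $O(1)$ values of $f$ determine $\phi_f(\mathcal A\,\cdot)$ on this ball. By Proposition 5.1(c), they determine $v$ and also $F_{\phi_f}$ near $\zeta$. The inequalities follow from Lemma 5.1(b) and Proposition 5.1(b). □

In the next two theorems an evaluation may return $F$ together with all its derivatives.

**Theorem 5.1** *Let $d\ge2$ and $q\ge1$. There is $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. If a randomized method returns an $\epsilon$-solution with probability at least $1/2$ for every $C^\infty$ mapping in $\mathcal F_q(\kappa,p)$, then on some such mapping it makes $\Omega(\epsilon^{-(d-1)/q})$ expected evaluations.*

**Proof.** Take $\bar\phi=\mathrm{id}$, $s=\tau/2$ and $\eta=\eta_0N^{-q}$. Let $N$ be the largest integer with $s\eta\ge\|\mathcal A\|\epsilon$, so that $N=\Theta(\epsilon^{-1/q})$.

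By Lemma 5.1(a), every $\phi_f$ is admissible, and its derivatives of orders $1,\dots,q$ are bounded independently of $N$ and $f$. Thus $F_{\phi_f}\in\mathcal F_q(\kappa_0,p)$ for a fixed $\kappa_0$.

Suppose that the method makes at most $J$ expected evaluations on each of these mappings. Simulate it by Lemma 5.2, with one extra evaluation at its output. With probability at least $1/2$, a zero of $f$ is read. Repeating independently until this happens finds a zero with $O(J+1)$ expected queries. Theorem 2.2 gives $J=\Omega(N^{d-1})$. □

The hard instance in Theorem 5.1 depends on $\epsilon$, so the theorem does not by itself exclude R-linear convergence on each fixed instance. The next result does.

**Theorem 5.2** *Let $d\ge2$ and $q\ge1$, and let $\kappa$ be sufficiently large. For every deterministic method there is a $C^\infty$ mapping in $\mathcal F_q(\kappa,p)$ on which its evaluation points $\zeta^1,\zeta^2,\dots$ satisfy*

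$$\limsup_{k\to\infty}\Big(\min_{i\le k}\|R_1(\zeta^i)\|\Big)^{1/k}=1.$$

*If the method stops, its output is regarded as being evaluated forever after.*

**Proof.** For a Brouwer function of size $N$, use $\eta=e^{-\sqrt N}$. We consider only sizes large enough that $\eta\le\eta_0/N$. Then $g_f-\mathrm{id}$ is bounded in each $C^j$ norm, independently of $N$ and $f$.

Start with $\phi_0=\mathrm{id}$ and $s_0=\tau/2$. We choose Brouwer functions $f_j$ of increasing sizes $N_j$, and put

$$\phi_j:=s_{j-1}g_{f_j}(\phi_{j-1}/s_{j-1}),\qquad s_j:=s_{j-1}e^{-\sqrt{N_j}},\qquad\Omega_j:=\{u:|\phi_j(u)|\le s_j\}.$$

Whatever the later choices are, $\phi_{j+1}=\phi_j$ outside $\Omega_j$. Hence $\Omega_{j+1}\subseteq\Omega_j$.

By Lemma 5.1(b), the derivatives of order $i$ of $\phi_j/s_j$ on $\Omega_j$ are $O(N_j^i)$, with constants depending only on $i$ and the earlier stages. Since $\phi_{j+1}-\phi_j=s_j(g_{f_{j+1}}-\mathrm{id})(\phi_j/s_j)$, we get

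$$\|\phi_{j+1}-\phi_j\|_{C^{q+j}}=O\big(e^{-\sqrt{N_j}}N_j^{q+j}\big)\le2^{-j-1}\tau\tag{10}$$

once $N_j$ is large, uniformly over all choices of $f_j$, $N_{j+1}$ and $f_{j+1}$. The map $\phi_1$ is $(1+\tau/2)$-Lipschitz and within $\tau/2$ of the identity. So (10) makes all candidates at every stage admissible.

At stage $j$, take $N_j$ so large that (10) holds and $s_{j-1}\ge e^{-\sqrt{N_j}}$, and put $k_j=\lfloor N_j^{3/4}\rfloor$. By Lemma 5.2, the first $k_j$ evaluations can be simulated with $O(k_j)=o(N_j)$ queries. By Theorem 2.2, after enlarging $N_j$ if necessary, there is an $f_j$ for which these queries find no zero. For this choice, the first $k_j$ points of the run on $F_{\phi_j}$ have the form $X_{\phi_j}(v^i)$ with $\mathcal Av^i\notin\Omega_j$.

By (10), the $\phi_j$ converge to an admissible $C^\infty$ map $\phi$. Its derivatives of orders $1,\dots,q$ have bounds independent of the method, so $F_\phi\in\mathcal F_q(\kappa,p)$ for large $\kappa$. Since $\phi=\phi_j$ outside the closed set $\Omega_j$, the mappings $F_\phi$ and $F_{\phi_j}$ agree near those $k_j$ points. The two runs therefore coincide for $k_j$ evaluations, and

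$$\min_{i\le k_j}\|R_1(\zeta^i)\|\ge e^{-2\sqrt{N_j}}/\|\mathcal A\|.$$

The $k_j$th root of the right side tends to one. The upper limit is at most one because the minimum is nonincreasing in $k$. □

Combining Theorems 4.1 and 5.1 gives the main result.

**Theorem 5.3** *Let $d(\mathcal K)\ge2$ and $q\ge1$, and fix a sufficiently large $\kappa$. For deterministic methods, and for randomized methods with success probability at least $1/2$, the optimal worst-case number of evaluations needed for an $\epsilon$-solution satisfies the following as $\epsilon\to0$.*

(a) *On $\mathcal F_q(\kappa)$, it is $\Omega(\epsilon^{-(d-1)/q})$ and $O(\epsilon^{-(\bar d-1)/q})$. If $\mathcal K$ has no critical factor, it is $\Theta(\epsilon^{-(d-1)/q})$.*

(b) *On $\mathcal F_q(\kappa,p)$, it is $O(\epsilon^{-(d-1)/q})$ for every $p\in\mathcal K_1$, and $\Theta(\epsilon^{-(d-1)/q})$ for the weight of Proposition 3.3.*

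The number $d$ also measures how far uniqueness can fail.

**Corollary 5.1** *Suppose that $d\ge2$ and $\mathcal K$ has no critical factor. Among Lipschitz mappings satisfying (2), the largest Hausdorff dimension of the solution set of (1) is $d$.*

**Proof.** The solution set is $\Pi(G^{-1}(0))$. By Proposition 3.1 and (6), it is a finite union of Lipschitz images of subsets of $\mathbb R^d$. Conversely, take $\phi=s\,h(\cdot/s)$ with $s=\tau/2$. By Proposition 5.1(b), the solution set for $F_\phi$ is $X_\phi(\mathcal A^+\phi^{-1}(0))$, which is a bi-Lipschitz image of a $d$-dimensional ball. □

## 6 Conclusion

For cones with $d\ge2$ and no critical factor, we have found the optimal order of evaluations under the uniform Jordan P-property. For real $r\times r$ matrices the governing dimension is $\lfloor r^2/4\rfloor$, about half of $\dim\mathbb V$. On every cone with $d\ge2$, a linear rate is impossible even when $p\circ F$ is strongly monotone for a known positive weight $p$. This contrasts with the case $p=e$ treated in [13].

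We have not closed the gap for the full class $\mathcal F_q(\kappa)$ on cones with critical factors. Theorem 5.3(b) shows that an instance exceeding our lower bound cannot be certified by a single weight $p$. Cones with $d\le1$ are outside our complexity theorems. It also remains to determine how the constants depend on $\kappa$ and on the cone, and to find an implementation of Algorithm 4.1 with moderate arithmetic cost.
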